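\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Minimax and adaptive estimation of quadratic density functionals under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimation of the integrated squared density from a stationary sequence with strong mixing coefficients of order $k^{-\theta}$. Nothing else is assumed about the joint distributions. We find the minimax exponent for every $\theta>0$, every dimension, and every H\"older smoothness $s\le1$. We then give a data-driven estimator that comes arbitrarily close to this exponent for all $s$ and all $\theta\ge3/2$ at once. Finally, we determine when protection against a failure of $m$-dependence is free: one estimator can adapt to the smoothness both under $m$-dependence and under mixing of order $k^{-\theta}$ if and only if $\theta\ge1$.
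\end{abstract}

\section{Introduction}
Let $\{X_t\}$ be a strictly stationary sequence in $R^d$ with marginal density $p$. From $X_1,\dots,X_n$ we wish to estimate
\[
q:=\int_{R^d}p(x)^2\,dx .
\]
This functional gives the quadratic R\'enyi entropy $-\log q$ and, by polarization, the $L_2$-distance between two densities.

For independent observations and smoothness $s$, the optimal mean square error has order $n^{-1}+n^{-8s/(4s+d)}$ (Bickel and Ritov, 1988, Birg\'e and Massart, 1995). Adaptation to $s$ costs at most a logarithmic factor (Laurent, 2005, Gin\'e and Nickl, 2008). K\"allberg and Seleznjev (2013) reach the same rate for arbitrary $m$-dependent sequences by counting only those close pairs that are far apart in time. They need no joint densities, so observations may even repeat exactly. They ask what happens for wider classes of stationary sequences, and how the bandwidth and the time gap can be chosen without prior information. We address both questions under strong mixing, again with no condition on the joint distributions.

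Earlier results for mixing data give consistency (Fan and Ullah, 1999) or upper bounds for wavelet estimators (Hosseinioun et al., 2009, Chesneau et al., 2013). The theory of $U$-statistics under strong mixing treats fixed kernels with a continuity property (Dehling and Wendler, 2010). Recent work on general kernels (Giraudo, 2026) and on estimators that omit a time window (Nakul et al., 2026) assumes absolute regularity, under which distant blocks can be coupled with independent ones. Strong mixing allows no such coupling in our problem, where the number of histogram cells can be nearly $n^2$. This affects both the optimal rate and the possibility of adaptation.

We use the following notation. For $\sigma$-fields $\mc F,\mc G$, let $\alpha(\mc F,\mc G):=\sup|P(F\cap G)-P(F)P(G)|$ over $F\in\mc F$, $G\in\mc G$. Put $\alpha(k):=\alpha(\sigma(X_t,t\le0),\sigma(X_t,t\ge k))$ and $\alpha(0):=1$. As in K\"allberg and Seleznjev (2013), $H_2^{(s)}(K_0)$, $0<s\le1$, consists of the functions with $\|p(\cdot+y)-p\|_{L_2}\le K_0|y|^s$ for $|y|\le1$. For constants $A,B,K_0>0$, let $\mc P(s,\theta)$ be the class of stationary sequences with
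\[
p\le B,\qquad p\in H_2^{(s)}(K_0),\qquad \alpha(k)\le Ak^{-\theta},\quad k\ge1 .
\]
In the class $\mc P_m(s)$, the last condition is replaced by $m$-dependence. We write $\|\cdot\|$ for Hilbert space norms, including the Hilbert--Schmidt norm of a matrix, and $\preceq$ for the positive semidefinite order. Throughout, $\la:=\log^2n$.

Section 2 presents the estimators and the results, and Section 3 lists what remains open. The proofs are in Section 4.

\section{Results}
\subsection{Minimax rates}
Put $\nu:=d/(2s)$ and $\gamma:=\theta(1+\theta)/(1+2\theta)$, and define
\[
r_1:=\frac2{2+\nu},\qquad r_2:=\frac2{1+\nu+2/\theta},\qquad r_3:=\frac{1+\gamma}{\nu+\max(1,1/\theta)},
\]
\[
r(s,\theta):=\min\{1/2,\ \theta/2,\ r_1,\ r_2,\ r_3\},\qquad r(s,\infty):=\min\{1/2,\ r_1\}.
\]

\begin{theorem}
Let $\mc R_n:=\inf_{\hat q}\sup_{\mc P(s,\theta)}\Ex(\hat q-q)^2$, where the infimum is over all estimators.
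\begin{itemize}
\item[(i)] For all $d\ge1$, $0<s\le1$, and $\theta>0$,
\[
\mc R_n=n^{-2r(s,\theta)+o(1)}\quad\mbox{as }n\to\infty .
\]
\item[(ii)] If $\theta\ne1$ and $\min(r_1,r_2,r_3)>\min(1,\theta)/2$, then $\mc R_n\asymp n^{-\min(1,\theta)}$.
\end{itemize}
\end{theorem}

The upper bound uses a trimmed incomplete $U$-statistic. Divide $R^d$ into cubes of side $\ep$, and let $e(x)\in\ell_2$ be the unit vector that marks the cube containing $x$. Take integers $L,M,K$, and put $\ell:=2ML$, where $6K\ell\le n$. For $j\le3K$, block $j$ consists of every second run of $L$ times in the interval $(2(j-1)\ell,(2j-1)\ell]$. Let $N_j:=\sum e(X_t)$ be the vector of cell counts in this block. Cap the coordinates of $N_j$ at the highest common level for which the resulting vector $W_j$ satisfies $\|W_j\|\le R$. With $D:=\ep^{-d}$ and $n_1:=KML$, define
\begin{equation}\label{est}
\tilde Q_n:=\frac D{n_1^2}\ip{U,V},\qquad U:=\sum_{i=1}^KW_i,\qquad V:=\sum_{j=2K+1}^{3K}W_j .
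\end{equation}
The estimator is the median of a fixed number of such statistics, computed from separated parts of the sample. The parameters are given in \eqref{tune}.\medskip

\noindent\textbf{Remark 1.} (i) For $s\le d/4$, the $m$-dependent exponent is preserved exactly when $\theta\ge2$, so summable mixing coefficients are not enough. The exponent is $1/2$ exactly when $\theta\ge1$ and $s\ge\max\{d/4,\ d\theta/(6\theta-4)\}$.

(ii) For $\theta=1$, the exponent is $1/2$ if $\nu\le1$, it is $2/(3+\nu)$ if $1\le\nu\le9$, and it is $5/(3+3\nu)$ if $\nu\ge9$. In general, $r_3$ is the smallest exponent for large $\nu$ exactly when $\gamma<1$, that is, $\theta<(1+\sqrt5)/2$.

(iii) The exponent $r_2$ comes from long stays near one point. The exponent $r_3$ comes from sequences in which coincidences between distant times are postponed and then occur in bursts.

\subsection{Data-driven estimators}
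The best $\ep$ in \eqref{est} depends on both $s$ and $\theta$. If neither is known, we have no sharp bound for either the bias or the variance. However, counts are nonnegative, so rare unobserved events tend to make $\tilde Q_n$ too small rather than too large. We use this to construct, for each choice of parameters, a lower confidence bound that stays valid when the choice is wrong. The estimator is the largest of these bounds.

\begin{theorem}
For every $\eta>0$, there is an estimator $\hat q_n$, depending only on $\eta$ and $d$, such that
\[
\sup_{\mc P(s,\theta)}\Ex(\hat q_n-q)^2=O(n^{-2r(s,\theta)+\eta})
\]
for all $0<s\le1$, all $\theta\ge3/2$, and all $A,B,K_0$.
\end{theorem}

Since $r(s,2)=r(s,\infty)$, this includes $m$-dependent sequences with unknown $m$ and $s$. The next theorem shows that some restriction on $\theta$ is necessary. It gives the exact limit of the mixing rates that can be accommodated without a polynomial loss under $m$-dependence.

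\begin{theorem}
Fix $\theta>0$.
\begin{itemize}
\item[(i)] If $\theta\ge1$, then for every $\eta>0$ there is an estimator $\hat q_n$, depending only on $\eta,\theta,d$, such that for all $s,m,A,B,K_0$,
\[
\sup_{\mc P_m(s)}\Ex(\hat q_n-q)^2=O(n^{-2r(s,\infty)+\eta}),\qquad
\sup_{\mc P(s,\theta)}\Ex(\hat q_n-q)^2=O(n^{-2r(s,\theta)+\eta}).
\]
\item[(ii)] If $\theta<1$, then this is impossible. For every sufficiently small $s$, there is $\rho<\min\{r(s,\infty),r(1,\theta)\}$ such that, for large $n$,
\[
\inf_{\hat q}\ \sup_{\mc P_0(s)\cup\mc P(1,\theta)}\Ex(\hat q-q)^2\ge n^{-2\rho}.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 2.} Suppose that $\{(X_t,Y_t)\}$ satisfies the dependence condition and that both marginal densities satisfy the other conditions. Choosing $X_t$ or $Y_t$ by independent fair coins gives a sequence in the same class with density $(p_X+p_Y)/2$. By polarization, all the upper bounds therefore hold for $\int p_Xp_Y$ and $\int(p_X-p_Y)^2$. The lower bounds hold for $\int p_Xp_Y$, by taking $Y_t=X_t$.

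\section{Concluding remarks and further research}
The minimax exponent is now known on the whole polynomial scale of strong mixing, and $\theta=1$ is the exact boundary for adapting jointly with the $m$-dependent model. Outside Theorem 1(ii), we have not identified the factors $n^{o(1)}$. Theorem 3(i) treats one value of $\theta$ at a time, and we have not decided whether a single estimator can serve all $\theta\in[1,3/2)$. Limit distributions and unbounded densities are also left for future work. The estimators were designed for the proofs, and their finite sample behavior has not been studied.

\section{Proofs}
We take $n$ large. Constants in $\lesssim$ may depend on the class and on fixed tuning constants, but not on the sequence within the class. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$. \emph{With high probability} (w.h.p.) means with probability $1-O(n^{-c})$, where $c>0$ depends only on the tuning constants. For a large fixed integer $J$, we write $x\prec y$ if $x\lesssim n^{C/J}y$ with an absolute constant $C$.

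\begin{lemma}[Known inequalities]\label{known}
The vectors below take values in a separable Hilbert space.
\begin{itemize}
\item[(i)] (Dehling and Philipp, 1982.) If $Y,Z$ are bounded and measurable for $\mc F,\mc G$, respectively, then
\[
|\Ex\ip{Y,Z}-\ip{\Ex Y,\Ex Z}|\le10\,\alpha(\mc F,\mc G)\sup\|Y\|\sup\|Z\|.
\]
Hence $\Ex\|\Ex(Z|\mc F)-\Ex Z\|\le10\,\alpha(\mc F,\mc G)\sup\|Z\|$.
\item[(ii)] (Davis, 1970.) For an adapted integrable sequence and an absolute constant $C$,
\[
\Ex\Big\|\sum Y_j\Big\|\le C\,\Ex\Big(\sum\|Y_j\|^2\Big)^{1/2}+C\sum\Ex\|\Ex(Y_j|\mc F_{j-1})\|.
\]
\item[(iii)] (Pinelis, 1994.) A sum $S$ of $k$ martingale differences of norm at most $2$ satisfies $P(\|S\|>x)\le2e^{-x^2/(8k)}$.
\item[(iv)] (Tropp, 2011.) For adapted $k\times k$ matrices with $0\preceq G_j\preceq I$,
\[
\Ex\,\tr\exp\Big(\sum G_j-2\sum\Ex(G_j|\mc F_{j-1})\Big)\le k .
\]
\end{itemize}
\end{lemma}
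The form (ii) follows from the scalar martingale inequality by centering and projecting on an independent Gaussian vector.

The next lemma takes the place of coupling. It does not require stationarity.

\begin{lemma}\label{inner}
Let $K=b^J\le n$ with $b$ an integer. Let $\xi_1,\dots,\xi_{2K}\in\ell_2$ be centered, with $\|\xi_j\|\le1$ and $\|\Ex\xi_j\xi_j^T\|\le\kappa$. Suppose that $\alpha(\sigma(\xi_i,i\le j),\sigma(\xi_i,i>j))$ is at most $a$ for all $j$ and at most $a'$ for $j=K$. Assume $n^{-C_0}\le a\le1/K$ for a fixed $C_0$.
\begin{itemize}
\item[(i)] A sum of $k$ consecutive terms has norm greater than $\la\sqrt k$ with probability at most $11ka$.
\item[(ii)] For $T:=\ip{\sum_{i\le K}\xi_i,\sum_{j>K}\xi_j}$ and $x>0$,
\[
P(|T|>x)\lesssim Ka+x^{-1}\la^{2J}\big(bK\kappa+b^2Ka+\sqrt{Ka'}\big).
\]
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Let $\mc F_j$ be the natural filtration. By Lemma \ref{known}(i), $\Ex\|\Ex(\xi_j|\mc F_{j-1})\|\le10a$. So the predictable part of the sum in (i) exceeds $1$ in norm with probability at most $10ka$. Lemma \ref{known}(iii) handles the martingale part, and (i) follows.

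For (ii), we may project on finitely many coordinates, since no bound will depend on their number. Put $\tau:=\kappa+ba$. From now on we use only $\|\Ex\xi_j\xi_j^T\|\le\tau$ and $ba\le\tau$. Let $\bU$ and $\bV$ be the matrices whose columns are the first and the last $K$ vectors, and set
\[
G_U:=\bU\bU^T,\qquad G_V:=\bV\bV^T,\qquad \Phi:=\Ex\|\bU^T\bV\|=\Ex\ip{G_U,G_V}^{1/2}.
\]

\emph{Step 1: an initial bound.} For $i\ne j$, Lemma \ref{known}(i) gives $\Ex\ip{\xi_i,\xi_j}^2\le\tau^2+10a$. Hence $\Ex\|G_U\|^2$ and $\Ex\|G_V\|^2$ are at most $z^2:=11K+K^2\tau^2$. Put $c_U:=\max(1,\|G_U\|/z)$, and define $c_V$ likewise. The Cauchy--Schwarz inequality and Lemma \ref{known}(i) yield
\begin{equation}\label{start}
\Phi^2\le\Ex(c_Uc_V)\,\Ex\ip{G_U/c_U,G_V/c_V}\le2(K^2\tau^2+10a'z^2)\lesssim K^2\tau^2+Ka'.
\end{equation}

\emph{Step 2: large eigenvalues.} Let $\Pi$ project on the eigenvectors of $G_U$ with eigenvalue above $\la$, and put $G_U^>:=\Pi G_U$. Define $G_V^>$ in the same way. The matrix $\Sigma:=\sum_{j\le K}\Ex(\xi_j\xi_j^T|\mc F_{j-1})$ satisfies $\Ex\|\Sigma\|\le11K\tau$. For $Y:=G_U-2\Sigma$, Lemma \ref{known}(iv) gives $\Ex\,\tr(e^Y-I-Y)\le K$. (This way of removing the dimension is due to Hsu et al., 2012.) Since $e^y-1-y\ge0$, we have $G_U\preceq2\Sigma+(\la/2)I$ outside an event of negligible probability. In that case every eigenvalue of $G_U$ above $\la$ is at most four times the corresponding eigenvalue of $\Sigma$. As $\|G_U\|\le K$ always, $\Ex\|G_U^>\|\lesssim K\tau$, and similarly for $G_V^>$. Moreover,
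\[
\|(\Pi\bU)^T\bV\|^2=\ip{G_U^>,G_V}\le\la\,\tr G_U^>+\|G_U^>\|\|G_V^>\|\le\|G_U^>\|^2+\|G_U^>\|\|G_V^>\|,
\]
so that
\begin{equation}\label{large}
\Ex\|(\Pi\bU)^T\bV\|\lesssim K\tau .
\end{equation}

\emph{Step 3: grouping.} Let $\mathbf P$ be the $K\times(K/b)$ zero--one matrix that adds consecutive columns in groups of $b$. Its operator norm is $\sqrt b$. Let $\mathbf P_0$ be $I$ or $\mathbf P$. The matrix $\mathbf X:=(I-\Pi)\bU\mathbf P_0$ is $\mc F_K$-measurable and has operator norm at most $\sqrt{b\la}$. Now $\mathbf X^T\bV\mathbf P$ is an adapted sum of $K$ matrices, the $j$th having the single nonzero column $\mathbf X^T\xi_{K+j}$. By Lemma \ref{known}(ii),
\[
\Ex\|\mathbf X^T\bV\mathbf P\|\lesssim\Ex\|\mathbf X^T\bV\|+\sqrt{b\la}\,Ka .
\]
Restoring $\Pi\bU$ on both sides by \eqref{large}, we obtain
\[
\Ex\|(\bU\mathbf P_0)^T\bV\mathbf P\|\lesssim\Ex\|(\bU\mathbf P_0)^T\bV\|+b\sqrt\la\,K\tau .
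\]
Use this with $\mathbf P_0=\mathbf P$, and then in reversed time with $\mathbf P_0=I$. The result is
\begin{equation}\label{group}
\Ex\|(\bU\mathbf P)^T\bV\mathbf P\|\lesssim\Phi+b\sqrt\la\,K\tau .
\end{equation}

\emph{Step 4: iteration.} Let $\zeta_u$, $u\le2K/b$, be the group sums, and put
\[
\zeta_u^\circ:=\zeta_uI(\|\zeta_u\|\le\la\sqrt b),\qquad m_u:=\Ex\zeta_u^\circ,\qquad \xi'_u:=\frac{\zeta_u^\circ-m_u}{2\la\sqrt b}.
\]
Since $\|\Ex\xi_i\xi_j^T\|\le10a$ for $i\ne j$, the matrix $\Sigma_u:=\Ex\zeta_u\zeta_u^T$ has norm at most $11b\tau$. Thus $\{\xi'_u\}$ satisfies our working assumptions with $K':=K/b$ and the same $\tau,a,a'$. Denote its characteristics by $\Phi'$ and $T'$.

Truncation does not increase $|\ip{\zeta_u,\zeta_v}|$. Because $m_um_u^T\preceq\Sigma_u$, each of the three centering terms in $\ip{\zeta_u^\circ-m_u,\zeta_v^\circ-m_v}$ has second moment at most $\ip{\Sigma_u,\Sigma_v}\le(11b\tau)^2$. So \eqref{group} gives $\Phi'\lesssim(\Phi+b\sqrt\la K\tau)/(\la^2b)$, and therefore
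\begin{equation}\label{iter}
\Phi'/K'\le\Phi/K+b\tau .
\end{equation}

Let $\bar m_1,\bar m_2$ be the sums of the $m_u$ over the two halves, and let $S_1,S_2$ be the corresponding sums of the $\xi_j$. By (i), $\|\bar m_1\|,\|\bar m_2\|\le11bKa$, and no truncation occurs outside an event of probability $22Ka$. When none occurs,
\[
T=4\la^2bT'+\Delta,\qquad \Delta:=\ip{\bar m_1,S_2}+\ip{S_1,\bar m_2}-\ip{\bar m_1,\bar m_2}.
\]
Splitting $S_2$ into martingale and predictable parts gives $\Ex|\ip{\bar m_1,S_2}|\le\|\bar m_1\|(\sqrt{K\tau}+10Ka)$, and similarly for $S_1$. Since $Ka\le\sqrt{K\tau}$, we get $\Ex|\Delta|\lesssim bK\tau$. Hence $T/K=4\la^2T'/K'$ up to an error of mean absolute value $O(b\tau)$.

After $J$ steps each half has one vector, and then $\Ex|T|=\Phi$. Now \eqref{start} and \eqref{iter} give (ii) by Markov's inequality. \qed\medskip

The following lemma adds a deletion step to the classical doubling argument for moments of mixing sums (cf.\ Ibragimov, 1975).

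\begin{lemma}\label{thin}
Let $Z_1,\dots,Z_M$, $M=2^g\ge2$, be a stationary sequence of bounded vectors with nonnegative coordinates, with mixing coefficient at most $a>0$ at every cut. Let $\Omega\succeq0$ be a bounded operator with nonnegative entries, and put
\[
|z|^2:=\ip{z,\Omega z},\qquad v:=M\Ex|Z_1|^2+M^2|\Ex Z_1|^2 .
\]
For every integer $k\ge2$, there are zero--one functions $\chi_j$ of $Z_1,\dots,Z_M$ with $P(\chi_j=0)\le2g^2a$, such that $S:=\sum\chi_jZ_j$ satisfies
\[
\Ex|S|^2\le Cv,\qquad \Ex|S|^k\le C_kM^2(\Ex|Z_1|^k+v^{k/2}).
\]
\end{lemma}

\noindent\emph{Proof.} Start with $S_0:=Z_1$. Suppose that $S_i$ is a function of $Z_1,\dots,Z_{2^i}$, with moments $\mu_2:=\Ex|S_i|^2$ and $\mu_k:=\Ex|S_i|^k$. Replace it by zero if $|S_i|^2>\mu_2/(ga)$ or $|S_i|^k>\mu_k/(ga)$, which has probability at most $2ga$. Let $S_{i+1}$ be the sum of the resulting vector and its shift by $2^i$. We take $S:=S_g$.

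By nonnegativity, deletion does not increase the seminorm of the mean. So Lemma \ref{known}(i) gives
\[
\Ex|S_{i+1}|^2\le2(1+10/g)\mu_2+2\cdot4^i|\Ex Z_1|^2,
\]
and the first bound follows by iteration. Next use $(x+y)^k\le x^k+y^k+2^k(x^{k-1}y+xy^{k-1})$. Each mixed moment is at most $\mu_k^{1-1/k}\mu_2^{1/2}+10\mu_k/g$. By Young's inequality, $\Ex|S_{i+1}|^k\le(3+C_k/g)\mu_k+C_kv^{k/2}$, and the second bound follows. \qed\medskip

We now fix the parameters in \eqref{est}. Given $s,\theta$ and $0<\rho<\min\{\theta/(1+\theta),r_1,r_2,r_3\}$, put $\ell_*:=n^{(1+\theta)/(1+2\theta)}$ and
\begin{equation}\label{tune}
\begin{gathered}
\delta:=n^{-\rho},\qquad \ep:=\delta^{1/(2s)},\qquad L:=\lceil\delta^{-1/\theta}\rceil,\qquad \ell=2ML\asymp\min(\ell_*,n\delta),\\
b:=\lfloor(n/(6\ell))^{1/J}\rfloor,\qquad K:=b^J,\qquad R^2:=n^{2/J}\big(L^2+\ell(1+\delta L)+\ell^2/D\big),
\end{gathered}
\end{equation}
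where $M$ is a power of two. Both $\ell/n^{1/(1+\theta)}$ and $n^{1/(1+\theta)}/L$ grow like positive powers of $n$. Hence $M\to\infty$, $K\asymp n/\ell$, and $n_1\asymp n$. Also, $a:=A\ell^{-\theta}$ satisfies $Ka=O(n^{-c})$. We claim that
\begin{equation}\label{arith}
D\le n^2\delta^2,\qquad DL^2\lesssim n^2\delta,\qquad D(1+\delta L)\ell^{-\theta}\lesssim n\delta .
\end{equation}
Since $D=\delta^{-\nu}$, the first two bounds follow from $\rho<r_1$ and $\rho<r_2$. If $\ell\asymp\ell_*$, the third follows from $\rho<r_3$, because $\ell_*^\theta=n^\gamma$. Otherwise $\ell\asymp n\delta$ and $\rho\ge\theta/(1+2\theta)$. By the second bound it then suffices to have $(1+\delta L)n^{1-\theta}\delta^{-\theta}\lesssim L^2$. For $\theta\ge1$ this reads $\rho(\theta-2/\theta)\le\theta-1$, which holds as $\rho<\theta/(1+\theta)$. For $\theta<1$ it reads $\rho(1+\theta-\theta^2)/\theta\ge1-\theta$, which holds as $\rho\ge\theta/(1+2\theta)$.

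Let $\mu:=\Ex e(X_1)$, whose coordinates are at most $B/D$. Let $p_\ep$ be the cellwise average of $p$, and put $q_\ep:=D\|\mu\|^2$. Then
\begin{equation}\label{bias}
0\le q-q_\ep=\|p-p_\ep\|^2,\qquad\mbox{and}\quad q-q_\ep\lesssim\ep^{2s}\quad\mbox{if }p\in H_2^{(s)}(K_0).
\end{equation}
Finally, let $H:=3\la(R\sqrt K+n/\sqrt D)$ and $v_n:=n^{-1}\sum_{k=1}^nk^{-\theta}$.

\begin{lemma}\label{expand}
Assume $p\le B$ and $\alpha(k)\le Ak^{-\theta}$. There are vectors $W'_j$, with $0\le W'_j\le W_j$ coordinatewise, for which the following holds with $U':=\sum_{i\le K}W'_i$.
\begin{itemize}
\item[(i)] Uniformly in nonrandom weights $w_j\in[-1,1]$, $2K<j\le3K$, with average $\bar w$,
\[
\Big|\frac D{n_1^2}\Big\langle U',\sum_jw_jW'_j\Big\rangle-\bar wq_\ep-\Lambda_w\Big|\prec\delta\quad\mbox{w.h.p.},
\]
where $\Lambda_w$ is a function of the sample with $\Ex\Lambda_w^2\lesssim v_n$.
\item[(ii)] $|\tilde Q_n-q_\ep-\Lambda_1|\prec\delta$ w.h.p., where $\Lambda_1$ corresponds to $w_j\equiv1$.
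\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Let $Z_1,\dots,Z_M$ be the count vectors of the runs in one block. Then
\[
\Omega_0:=\Ex Z_1Z_1^T=L^2\mu\mu^T+\sum_{|k|<L}(L-|k|)\Gamma_k,\qquad \Gamma_k:=\Cov(e(X_0),e(X_k)).
\]
Each $\Gamma_k$ has operator norm at most $B/D$. Lemma \ref{known}(i) gives $|\ip{\Gamma_k,O}|\le10\alpha(|k|)\|O\|_{\rm op}$ for every bounded operator $O$. Take $O=I$, and then $O=\Gamma_l$ with $|l|\le|k|$. This yields
\[
\Ex\|Z_1\|^2\lesssim L^2/D+\la L(1+\delta L),\qquad \|\Omega_0\|^2\lesssim L^4/D^2+\la L^2(1+\delta L^2)/D .
\]

We apply Lemma \ref{thin} three times to the runs, whose mixing coefficient is at most $A\delta$. Each application deletes $O(\la\delta\ell)$ observations on average.

First take $\Omega=I$ and $k=4J$. The resulting sum has norm above $R$ with probability at most $1/n$. Among all vectors with $0\le z\le N_j$ and $\|z\|\le R$, the capped vector $W_j$ has the largest coordinate sum. Indeed, if the cap $c$ is active, then $\|W_j\|=R$ and $z^2-W_j^2\ge2c(z-W_j)$ coordinatewise. Hence $\Ex\|N_j-W_j\|_1\lesssim\la\delta\ell$.

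Next take $\Omega=\Omega_0$, obtaining $S^{(1)}$ with second moment matrix $\Omega_1$. Then take $\Omega=\Omega_1$, obtaining $S^{(2)}$ and $\Omega_2$. Since $\ip{\mu,Z_1}\le BL/D$ and $\ip{\mu,S^{(1)}}\le B\ell/D$,
\[
\ip{\Omega_1,\Omega_0}\lesssim M\|\Omega_0\|^2+\ell^2L^2/D^2,\qquad \ip{\Omega_2,\Omega_1}\lesssim M\ip{\Omega_0,\Omega_1}+\ell^4/D^2 .
\]
In every block, let $W'_j$ be the coordinatewise minimum of $W_j$, $S^{(1)}$, and $S^{(2)}$. Then
\begin{equation}\label{mom}
\begin{gathered}
\Ex\|N_j-W'_j\|_1\lesssim\la\delta\ell,\\
\|\Ex W'_jW_j'^T\|\le\ip{\Omega_1,\Omega_2}^{1/2}\prec\ell\sqrt{(1+\delta L^2)/D}+\ell^2/D\lesssim\ell n\delta/D,
\end{gathered}
\end{equation}
where the last step uses \eqref{arith} and $\ell\lesssim n\delta$.

(i) Write $W'_j=\bar W+2R\xi_j$ with $\bar W:=\Ex W'_j$, and expand the inner product. By \eqref{mom}, the constant term is $\bar wq_\ep+O(\la\delta)$. In the linear terms, replacing $W'_j-\bar W$ by $N_j-\Ex N_j$ costs $O(\la\delta)$ in $L_1$. What results is
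\[
\Lambda_w=n_1^{-1}\sum_tc_t\big(f(X_t)-\Ex f(X_t)\big),
\]
with $|c_t|\le1$ and $f(x):=D\ip{\bar W,e(x)}/(ML)\in[0,B]$. So $\Ex\Lambda_w^2\lesssim v_n$.

For the quadratic term, apply Lemma \ref{inner} to the vectors $\xi_i$, $i\le K$, followed by $w_j\xi_j$, $j>2K$. Here $a'\lesssim n^{-\theta}$, and $\sqrt{Ka'}\lesssim Ka$ because $\ell\lesssim\ell_*$. By \eqref{mom}, this term is $\prec\delta+DR^2Ka/n^2$ w.h.p. Finally, \eqref{arith} and $Ka\le1$ give
\begin{equation}\label{Ka}
DR^2Ka/n^2\prec\delta .
\end{equation}

(ii) Let $V':=\sum_{j>2K}W'_j$. Then $0\le\ip{U,V}-\ip{U',V'}\le\ip{U-U',V}+\ip{U,V-V'}$. By Lemma \ref{inner}(i), $\|U\|,\|V\|\le H$ w.h.p. Insert the two indicators of these bounds, and use Lemma \ref{known}(i) and \eqref{mom}. The right side then has expectation $O(\la\delta n^2/D+a'H^2)$. By \eqref{Ka} and $a'\lesssim\min(a,\delta)$, this is $\prec\delta n^2/D$. So (ii) follows from (i). \qed\medskip

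\noindent\emph{Medians.} Suppose that $\alpha(k)\lesssim k^{-\theta}$ and that a statistic satisfies $T\le q+|\Lambda|+x$ w.h.p., where $\Lambda$ is a function of the sample. Compute it on $k$ parts of the sample, with lengths and gaps $\lfloor n/(2k)\rfloor$, where $k$ is odd. At least half of the copies violate the bound with probability $O(n^{-ck/2}+n^{-\theta})$. This is $O(n^{-\theta})$ for a large fixed $k$. So the median $\bar T$, truncated to an interval $[0,B']$ containing $q$, satisfies
\begin{equation}\label{median}
\Ex(\bar T-q)_+^2\lesssim\Ex\Lambda^2+x^2+B'^2n^{-\theta}.
\end{equation}
The same holds for lower deviations.\medskip

For the lower bounds we need a sequence that deals cards without repetition for a long time and yet mixes quickly. The proof bounds Hoeffding components by the probability that a coordinate is revealed, an idea from the theory of noise sensitivity (Benjamini et al., 1999, Schramm and Steif, 2010). The notation in the next proof is local.

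\begin{lemma}\label{cards}
Fix $\theta,\eta>0$, and let $Q\ge n^{1+\gamma+\eta}$. For every $N$, there is a stationary sequence of random sets $C_t\subset\{1,\dots,N\}$, with law invariant under relabeling of the cards $1,\dots,N$, such that
\begin{itemize}
\item[(i)] each card belongs to $C_t$ with probability $1/Q$;
\item[(ii)] conditionally on an event of probability $1-o(1)$, the cards behave independently during $2n$ given consecutive times, each appears at most once, and each appears at any given time with probability $1/Q$;
\item[(iii)] $\sup_{k\ge1}k^\theta\alpha_C(k)\to0$ as $n\to\infty$, uniformly in $N$ and $Q$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Put $\ell:=\ell_*$, $M:=\lceil\la n^2/\ell\rceil$, $w:=M/Q$, and $\varrho:=\la n/Q$. Note that $\la w\to0$. The cards lie at independent uniform sites $\sigma(1),\dots,\sigma(N)$ of the circle $\mathbb Z_M$. At each time, all sites are redrawn with probability $1/(\la n)$. A stationary pointer jumps to a uniform site with probability $1/\ell$ and otherwise moves one step forward. Each card under the pointer is shown independently with probability $w$, and $C_t$ is the set of cards shown.

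Part (i) is clear. During $2n$ times, a redrawing has probability at most $2/\la$, and the pointer revisits a site with probability $O(n^2/(\ell M))=O(1/\la)$. This gives (ii).

For (iii), let $f$ and $g$ be $[0,1]$-valued functions of $(C_t)_{t\le0}$ and $(C_t)_{t\ge k}$. Let $\sigma$ be the placement at time $0$, and call its lifetime the \emph{epoch}. A \emph{path} records the pointer and the jump and redrawing times, on one of the two sides. In both cases below, the two paths and $\sigma$ are independent, and $f,g$ are independent given these. Call a path \emph{regular} if its part of the epoch lasts at most $\la^2n$ and visits no site more than $\la$ times. Given the jump and redrawing times, that part consists of arcs, all but at most one of which are placed uniformly and independently. As $\la^2n\le M$, irregular paths have negligible probability.

\emph{A covariance bound.} Fix a regular past path. Let $u(z)\le\la w$ be the probability that a card at $z$ is shown in the past part of the epoch. Let $Y_c:=\sigma(c)$ if card $c$ is so shown, and $Y_c:=\emptyset$ otherwise. The $Y_c$ are independent, and given them the past is independent of $\sigma$. Let $f_S$, $S\subset\{1,\dots,N\}$, be the Hoeffding components of the conditional mean of $f$ given the path and $(Y_c)$.

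Write $\mathsf E$ for averaging over $\mathbb Z_M$. For a centered function $h(Y_c)$, put $\partial h(z):=h(z)-h(\emptyset)$. Then
\[
\Ex(h(Y_c)\mid\sigma(c)=\cdot)=(I-\mathsf E)(u\,\partial h),\qquad \Ex h(Y_c)^2\ge(1-\mathsf Eu)\,\mathsf E(u(\partial h)^2).
\]
Apply this in each coordinate of $S$, with $|S|=j\ge1$. The $S$-component of the conditional mean of $f$ given the path and $\sigma$ is $(I-\mathsf E)^{\otimes j}(u^{\otimes j}\phi_S)$, where $\mathsf E(u^{\otimes j}\phi_S^2)\le2^j\|f_S\|^2$.

Now average over a set $\mc E$ of regular paths, and put $\hat u:=\Ex(uI_{\mc E})$. By the Cauchy--Schwarz inequality,
\[
|\Ex(I_{\mc E}u^{\otimes j}\phi_S)(z_1,\dots,z_j)|\le\big((\la w)^{j-1}\hat u(z_1)\big)^{1/2}\psi_S(z_1,\dots,z_j),
\]
where $\sum_{|S|=j}\|\psi_S\|^2\le2^jP(\mc E)$. Do the same for $g$, with $\mc E'$ and $\hat u'$. The kernel of $I-\mathsf E$ is dominated in absolute value by that of $I+\mathsf E$, which has norm $2$. The operator $\hat u^{1/2}(I+\mathsf E)\hat u'^{1/2}$ has norm at most
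\[
\chi:=\max_z(\hat u(z)\hat u'(z))^{1/2}+(\mathsf E\hat u\,\mathsf E\hat u')^{1/2}.
\]
So the components of order $j$ contribute to $|\Cov(fI_{\mc E},gI_{\mc E'})|$ at most
\begin{equation}\label{reveal}
2(4\la w)^{j-1}\chi\,\big(P(\mc E)P(\mc E')\big)^{1/2}.
\end{equation}

\emph{The case $k\ge\la\ell$.} At negligible cost, condition on a jump in $(0,k]$. The two paths are then independent and rotation invariant. Let $\mc E,\mc E'$ be the sets of regular paths, so that $\hat u,\hat u'\le\varrho$. The function $\Ex(fI_{\mc E}|\sigma)$ is unchanged by a common rotation of all cards, so its components of order one vanish. Summing \eqref{reveal} over $j\ge2$ gives $O(\la w\varrho)$. Since $\ell_*n^{2\gamma}=n^{1+\theta}$, we obtain $\alpha_C(k)\lesssim\la^3n^{-\theta-2\eta}$.

\emph{The case $k=1$.} By rotation invariance, put the pointer at site $0$ at time $0$. Let $\mc E$ consist of the regular past paths whose arc through time $0$ has length at most $\la\ell$ and whose other arcs in the epoch avoid $[-\la\ell,\la\ell]$. Define $\mc E'$ in the same way for the future. On this interval $\hat u\hat u'=0$, because the past lies behind the pointer and the future lies ahead of it. Off the interval, $\hat u,\hat u'\le\varrho$. Also $\mathsf E\hat u,\mathsf E\hat u'\le\varrho$. So this pair of events contributes $O(\varrho)$.

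The remaining regular past paths have total probability $\pi\lesssim\la^2n/M$, and for them $\hat u\le\la w\pi$. By \eqref{reveal} they contribute $O(\la w\pi)=O(\la^2\varrho)$, and so do the remaining future paths. Hence $\alpha_C(1)\lesssim\la^3n^{-\gamma-\eta}$.

Finally, a redrawing in $(0,k]$ makes past and future independent, so $\alpha_C(k)\le e^{-k/(\la n)}$. Use the bound for $\alpha_C(1)$ when $k<\la\ell$, the first bound when $\la\ell\le k\le\la^2n$, and the exponential bound beyond. This proves (iii). \qed\medskip

Fix smooth compactly supported densities $f_0$ and $\psi$. Put $\psi_h:=h^{-d}\psi(\cdot/h)$ and $|f|_s:=\sup_y\|f(\cdot+y)-f\|/|y|^s$.

\begin{lemma}\label{dens}
Let $\nu>1$, $\delta=n^{-\rho}$ with $\rho>0$, $h=\delta^{1/(2s)}$, $\delta\le v\le1$, and $N=\lceil\la v^2\delta^{-1-\nu}\rceil$. Let $x_1,\dots,x_N$ be independent with density $f:=v^{-1}f_0(\cdot/v^{1/d})$. Put $\hat f:=N^{-1}\sum_c\psi_h(\cdot-x_c)$ and $\bar f:=f*\psi_h$. Then $|v\bar f|_s\le|f_0|_s$, and with probability tending to one,
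\[
v\hat f\le C_\psi\sup f_0,\qquad |v\hat f|_s\le2|f_0|_s,\qquad v^2(\|\hat f\|^2-\|\bar f\|^2)\gtrsim\delta/\la .
\]
\end{lemma}

\noindent\emph{Proof.} Scaling gives $|v\bar f|_s\le v^{1/2-s/d}|f_0|_s\le|f_0|_s$. We have $v^2/(Nh^d)\sim\delta/\la$ and $Nh^d/v\ge\la$. By Chernoff's bound, each cube of a grid of side $h$ contains at most $2Nh^d\sup f_0/v$ points, except with negligible probability. This bounds $v\hat f$.

For $g:=v(\hat f-\bar f)$, both $\Ex\|g\|^2$ and $h^2\Ex\|\nabla g\|^2$ are $O(h^{2s}/\la)$. Thus $|g|_s\le2h^{-s}\|g\|+h^{1-s}\|\nabla g\|\to0$ in probability.

Finally, $v^2(\|\hat f\|^2-\|\bar f\|^2)=\|g\|^2+2v\ip{\bar f,g}$. Since $h^d=o(v)$, the diagonal terms of $\|g\|^2$ sum to $(1+o(1))\|\psi\|^2\delta/\la$. The off-diagonal sum is centered, with variance $O(v^3N^{-2}h^{-d})$. The linear term is centered, with variance $O(v^2/N)$. Both variances are $o(\delta^2/\la^2)$. \qed\medskip

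\noindent\emph{Proof of Theorem 1.} By Lemma \ref{expand}(ii), \eqref{bias}, and \eqref{median} with $B'=B$,
\[
\mc R_n\lesssim v_n+n^{-2\rho+C/J}
\]
for all $J$ and all $\rho$ allowed in \eqref{tune}. We have $\theta/(1+\theta)\ge\min(1,\theta)/2$, strictly if $\theta\ne1$. So both upper bounds follow.

For the lower bounds, choose $f_0$ and another smooth compactly supported density $p_0$, so spread out that their suprema and seminorms are small compared with $B$ and $K_0$. Place the support of $p_0$ far from the origin. The bound $\mc R_n\gtrsim n^{-1}+n^{-2r_1}$ is the classical one for independent observations, obtained by small perturbations of a fixed smooth density (Bickel and Ritov, 1988, Birg\'e and Massart, 1995).

The other bounds use one construction. Let $v:=c_0L^{-\theta}$ with $c_0$ small. Let $\Theta_t\in\{0,1,\dots,N\}$ be stationary, with $P(\Theta_t\ne0)\le v/L$ and $\sup_kk^\theta\alpha_\Theta(k)=o(1)$. Call $t$ \emph{occupied} if $\Theta_u\ne0$ for some $u\in(t-L,t]$. Suppose that $X_t$ is determined by the latest such $\Theta_u$, if any, and by independent noise attached to the times $u$ and $t$. For $k\ge2L$ we have $\alpha(k)\le\alpha_\Theta(k-L)$. For $k<2L$ we have $\alpha(k)\le\alpha_\Theta(k)+2v$, since setting $\Theta_u=0$ for all $u<k$ changes $(X_t)_{t\ge k}$ with probability at most $v$. Hence $\alpha(k)\le Ak^{-\theta}$ for all $k$.

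\emph{The bound $n^{-\theta}$.} Take $L=2n$ and independent $\Theta_t$ with $P(\Theta_t\ne0)=v/L$. Draw $X_t$ from $p_0$ at occupied times. At other times draw it from a second spread-out density $p_1$ with $\|p_1\|\ne\|p_0\|$. With probability $\gtrsim n^{-\theta}$, all of $1,\dots,n$ are occupied, and the data are then an independent sample from $p_0$. The value of $q$ stays away from $\|p_0\|^2$, so $\mc R_n\gtrsim n^{-\theta}$.

\emph{The exponents $r_2$ and $r_3$.} We may assume that $r(s,\theta)$ equals $r_2$ or $r_3$ and is below $\min(1,\theta)/2$. This forces $\nu>1$. Take $\rho$ slightly above $r(s,\theta)$, and put $\delta:=n^{-\rho}$. Let $L:=1$ in the case of $r_3$ with $\theta\ge1$, and $L:=\lfloor(c_0/\delta)^{1/\theta}\rfloor\le n$ otherwise. Take $h,N,f$ from Lemma \ref{dens}.

For $r_2$, let the $\Theta_t$ be independent, equal to a uniform card with probability $v/L$ and to $0$ otherwise. A card is repeated in $(-n,n]$ with probability at most $(2nv/L)^2/N\lesssim n^2\delta^{1+\nu+2/\theta}\to0$.

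For $r_3$, use Lemma \ref{cards} with $Q:=LN/v\gtrsim\delta^{-\nu-\max(1,1/\theta)}$, which is allowed since $\rho>r_3$. Let $\Theta_t$ be a uniformly chosen element of $C_t$, or $0$ if $C_t$ is empty.

In both cases no card is repeated in $(-n,n]$ with probability $1-o(1)$. Also, the probability $\pi$ that a time is occupied satisfies $v\lesssim\pi\le v$.

At unoccupied times draw $X_t$ from $p_0$. At occupied times draw it from $\psi_h(\cdot-x)$, where $x$ is the value attached to the latest card. In the first model, every appearance of a card gets a new value from $f$, and the marginal density is $(1-\pi)p_0+\pi\bar f$. In the second, card $c$ always has the value $x_c$, and the marginal density is $(1-\pi)p_0+\pi\hat f$. Draw $(x_c)$ as in Lemma \ref{dens}. With probability $1-o(1)$, both models belong to $\mc P(s,\theta)$ and their values of $q$ differ by $\gtrsim\delta/\la$. If no card is repeated, the first model and the mixture of the second give the same law of the sample. So their total variation distance tends to zero, and Le Cam's testing bound gives $\mc R_n\gtrsim(\delta/\la)^2$. \qed\medskip

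In the next two proofs, the estimator is the maximum of finitely many medians as in \eqref{median}, with $B'=\la$. Maxima of downward corrected estimators go back to Laurent and Massart (2000). It suffices to show two things: every median has $\Ex(\bar T-q)_+^2\lesssim\la^2/n$, and one of them has a small lower deviation. We prove the bounds with a fixed multiple of $\eta$ in place of $\eta$. Exponents $r<3\eta$ need no attention, because of the truncation.\medskip

\noindent\emph{Proof of Theorem 2.} Choose a finite grid in $(0,1]\times[3/2,2]$ with the following property. Whenever $\theta\ge3/2$ and $r(s,\theta)\ge3\eta$, some grid point has $s'\le s$, $\theta'\le\theta$, and $r(s',\theta')\ge r(s,\theta)-\eta$. For each grid point use \eqref{tune} with $\rho:=r(s',\theta')-\eta\in[\eta,1/2-\eta]$, and take $J$ large compared with $1/\eta$.

Let $K_1\le K$ be a power of $b$ with $1/\delta\lesssim K_1\lesssim b/\delta$. Split the sum $V$ into $K_1$ consecutive equal parts $V_u$, and keep only the odd indices $u$. Put
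\[
Y_u:=\frac{DK_1}{n_1^2}\ip{U,V_u}\,I(\|U\|\le H)\,I(\|V_u\|\le H/\sqrt{K_1}),\qquad
\Psi(c):=\sum_u\log\Big(1+\frac{Y_u-c}{2\la}\Big).
\]
Let $T:=\sup\{c\in[0,\la]:\Psi(c)\ge\la\}$, with $T:=0$ if the set is empty. This is a confidence bound of betting type (cf.\ Waudby-Smith and Ramdas, 2024).

\emph{Upper deviation at every grid point.} Here we use only $p\le B$ and $\alpha(k)\lesssim k^{-3/2}$. Let $\bar q\in[0,B]$ be the average of $p_\ep(X_t)$ over the first $K$ blocks, so that $\Ex(\bar q-q_\ep)^2\lesssim1/n$. Let $\mc F_{u-}$ be generated by these blocks and the kept parts before $u$. Successive kept parts are separated by $\gtrsim n/K_1$ times, and $W_j\le N_j$. So Lemma \ref{known}(i) gives $\Ex(Y_u|\mc F_{u-})\le\bar q+e_u$, where $e_u\ge0$ is predictable and
\[
\Ex e_u\lesssim\frac{DH^2}{n^2}\,K_1^2\,n^{-3/2}.
\]
Both $K$ and $1/\delta$ are $O(\sqrt n)$, and $\delta L\lesssim1$. Thus \eqref{arith} gives $DH^2/n^2\prec K\delta+D/n+1\lesssim n\delta^2$. Hence $\Ex\sum e_u\prec n^{-1/2}/\delta\le n^{-\eta}$.

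The products of the factors $(1+(Y_u-\bar q)/(2\la))e^{-e_u}$ form a nonnegative supermartingale. So $\Psi(\bar q)\le\la/2+\sum e_u<\la$ w.h.p. Since $\Psi$ is decreasing, $T\le\bar q\le q+|\bar q-q_\ep|$ w.h.p., as required.

\emph{Lower deviation at the right grid point.} The sequence now belongs to $\mc P(s',\theta')$. By Lemma \ref{inner}(i), all the indicators equal one w.h.p. In that case $Y_u\ge Y'_u:=DK_1n_1^{-2}\ip{U',V'_u}$, where $V'_u$ is formed from the $W'_j$. Apply Lemma \ref{expand}(i) with weights equal to a sign $w_u$ on each kept part and to zero elsewhere. Uniformly in the signs, we get
\[
\Big|\sum_uw_u(Y'_u-q_\ep)\Big|\le x:=n^{C/J}\quad\mbox{w.h.p.}
\]
For independent fair signs, $P(|\sum w_uy_u|\ge\|y\|/2)\ge3/16$ for every vector $y$, by the Paley--Zygmund inequality. Averaging over the signs therefore gives $\sum(Y'_u-q_\ep)^2\le4x^2$ w.h.p.

Let $y:=n^{\eta/2}\delta\le1$ and $c:=q_\ep-y$; we may assume $c\ge0$. Let $K_2\ge K_1/2$ be the number of kept parts, so that $K_2y\gtrsim n^{\eta/2}$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we have w.h.p.
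\[
\Psi(c)\ge\frac{K_2y-x}{2\la}-\frac{8x^2+2K_2y^2}{4\la^2}\ge\la .
\]
Thus $T\ge q_\ep-y$ w.h.p., and \eqref{bias} and \eqref{median} complete the proof. \qed\medskip

\noindent\emph{Proof of Theorem 3.} (i) We use two finite families of statistics. The first consists of $\tilde Q_n-n^\eta\delta$, with parameters \eqref{tune} for the given $\theta$, for $s'$ in a fine grid, and for $\rho=r(s',\theta)-\eta$. By Lemma \ref{expand}(ii) with $J$ large, each of them is at most $q+|\Lambda_1|$ w.h.p., whatever the smoothness. This also holds for $m$-dependent sequences, which satisfy the mixing condition for some $A$. On $\mc P(s,\theta)$, a grid point $s'\le s$ close to $s$ has the required lower deviation.

The second family must attain $r(s,\infty)$ under $m$-dependence and must not overshoot when $\alpha(k)\lesssim1/k$. Let $\rho$ run through a fine grid of $[\eta,1/2]$. We now take $K\asymp n^\rho$ to be a power of two, $\ell:=\lfloor n/(6K)\rfloor$, and $D=\ep^{-d}:=\ell^2$. Note that $K\lesssim\ell$ and $D\gtrsim n$. Form blocks of $\ell$ consecutive observations, separated by gaps of length $\ell$ and numbered $-K,\dots,K$. Let $N_j$ be their count vectors, and put
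\[
W_j:=\min(N_j,\la),\qquad C_{ij}:=\ip{W_{-i},W_j},\quad 1\le i,j\le K .
\]
With $y:=n^{\eta/2}/K$, define
\[
T:=\min_{\square}\ k^{-2}\Big(\sum_{(i,j)\in\square}C_{ij}+\la^2k\Big)-y,
\]
where $\square$ ranges over the dyadic squares in $\{1,\dots,K\}^2$ and $k$ is the side of $\square$.

\emph{Upper deviation when $\alpha(k)\lesssim1/k$.} Put $c:=q_\ep+y$. Say that a square \emph{passes} if $\sum_\square(C_{ij}-c)\ge-\la^2k$. Then $T\ge q_\ep$ exactly when all squares pass. Let $\phi_{ij}$ be the indicator that all dyadic squares inside $[1,i-1]\times[1,j-1]$ pass, with $\phi_{ij}=1$ if $\min(i,j)\le1$. It is nonincreasing in each index and depends only on the blocks strictly between $-i$ and $j$.

The set $S:=\{(i,j)\in[1,K]^2:\phi_{i+1,j+1}=1\}$ is closed under decreasing either index. It is the disjoint union of its maximal dyadic squares, all of which pass. Each diagonal of the grid of side $2k$ has at most one square that meets both $S$ and its complement. So at most $4K/k$ maximal squares have side $k$. Outside $S$, at most $2K$ cells have $\phi_{ij}=1$, at most one on each diagonal, and there we use $C_{ij}\ge0$. Thus $\sum\phi_{ij}(C_{ij}-c)\ge-O(\la^3K)$ for every sample, and consequently
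\begin{equation}\label{stair}
\Ex\sum_{i,j}\phi_{ij}(C_{ij}-q_\ep)\ge yK^2P(T\ge q_\ep)-O(\la^3K).
\end{equation}

We now bound the left side from above. Write $W_j=\bar W+\xi_j$ with $\bar W:=\Ex W_j$. Then $\|\bar W\|^2\le q_\ep$, $|\ip{\bar W,\xi_j}|\le B$, and $\|\xi_j\|^2\le4\la\ell$. The weight $\sum_i\phi_{ij}\le K$ is determined by the blocks before $j$, and $\sum_j\phi_{ij}$ by the blocks after $-i$. So the linear terms contribute $O(K^2\alpha(\ell))=O(K)$. For the terms $\phi_{ij}\ip{\xi_{-i},\xi_j}$, use the identity
\[
\phi_{ij}=1+\sum_{u=0}^{K-1}(\phi_{i-u,j-u}-\phi_{i-u-1,j-u})+\sum_{u=0}^{K-1}(\phi_{i-u-1,j-u}-\phi_{i-u-1,j-u-1}).
\]
Fix $j$ and $u$. By monotonicity, the vector $\sum_i(\phi_{i-u,j-u}-\phi_{i-u-1,j-u})\xi_{-i}$ has at most one nonzero term. It is determined by the blocks before $j-u$. By Lemma \ref{known}(i), its inner product with $\xi_j$ has expectation $O(\la\ell\,\alpha((u+1)\ell))=O(\la/(u+1))$. The second sum is treated in the same way in reversed time, with $i$ and $u$ fixed. The constant $1$ contributes $O(\la\sum_{i,j}(i+j)^{-1})$. So the left side of \eqref{stair} is at most $O(\la K\log K)$. Hence $P(T\ge q_\ep)\lesssim\la^3n^{-\eta/2}$, as required.

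\emph{Lower deviation under $m$-dependence.} Split the times into residue classes modulo $m+1$. Since $D\gtrsim n$, no cell contains more than $\la$ observations, except with negligible probability. Then $W_j=N_j$ for all $j$.

Fix a dyadic square $I\times I'$ of side $k$, and put $U_I:=\sum_{i\in I}N_{-i}$. Outside an event of negligible probability, $\|U_I\|^2\le\la k\ell$ and, by Hoeffding's inequality, $\ell\ip{U_I,\mu}\ge kq_\ep-\la\sqrt{k/\ell}$. Given such a $U_I$, the variables $\ip{U_I,N_j}$, $j\in I'$, are independent and nonnegative. Their mean is $\ell\ip{U_I,\mu}\le Bk$, and their variance is at most $(2m+1)\ell B\|U_I\|^2/D\lesssim\la k$. By the one-sided Bernstein inequality, their sum is at least $k^2q_\ep-\la^2k$, except with negligible probability. A union bound over the squares gives $T\ge q_\ep-y$ w.h.p.

Finally, $q-q_\ep\lesssim D^{-1/\nu}\lesssim n^{-\rho}$ when $\rho\le r_1$. A grid point just below $r(s,\infty)$ thus gives the stated rate.\smallskip

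(ii) Since $\theta<1$, for all large $\nu$ we can choose $\rho_0$ with
\[
\frac{1+\theta}{1+\nu}<\rho_0<\min\{r(s,\infty),\ r(1,\theta)\}.
\]
Use Lemma \ref{dens} with $\delta=n^{-\rho_0}$, $v=1$, and $f_0$ spread out. Then $N/n^{1+\theta}$ grows at least like a power of $n$. At each time choose a card $c$ uniformly and independently, and draw $X_t$ from $\psi_h(\cdot-x_c)$. With the values $x_c$ fixed, this is an independent sample from $\hat f$. It belongs to $\mc P_0(s)$ with prior probability $1-o(1)$.

In a second model, all the values are redrawn from $f_0$ with probability $1/(\la n)$ at each time. This sequence is stationary, with marginal density $\bar f\in H_2^{(1)}(K_0)$. Let $g$ be a $[0,1]$-valued function of the past, and let $\mc C$ be the set of cards chosen since the last redrawing. Given the chosen cards and the redrawing times, the conditional mean of $g$ depends on the current values only through $(x_c)_{c\in\mc C}$. Its Hoeffding component $g_S$ therefore vanishes unless $S\subset\mc C$. For $S\ne\emptyset$ this gives
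\[
\|\Ex g_S\|^2\le P(S\subset\mc C)\,\Ex\|g_S\|^2\le(\la n/N)\,\Ex\|g_S\|^2,
\]
where $\Ex$ averages over the chosen cards and the redrawing times. So the conditional mean of $g$ given the current values has variance at most $\la n/N$. The same holds for functions of the future. Hence $\alpha(k)\le(\la n/N)e^{-k/(\la n)}$, and $\sup_kk^\theta\alpha(k)\lesssim(\la n)^{1+\theta}/N\to0$. The second model therefore belongs to $\mc P(1,\theta)$.

With probability at least $1-1/\la$, there is no redrawing during the sample. So the second model is within $o(1)$ in total variation of the mixture of the first, while the values of $q$ differ by $\gtrsim\delta/\la$. The assertion follows for any $\rho$ strictly between $\rho_0$ and $\min\{r(s,\infty),r(1,\theta)\}$. \qed

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Benjamini, I., Kalai, G., Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IH\'ES 90, 5--43.

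Bickel, P.J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhy\=a A 50, 381--393.

Birg\'e, L., Massart, P. (1995). Estimation of integral functionals of a density. Ann. Statist. 23, 11--29.

Chesneau, C., Kachour, M., Navarro, F. (2013). A note on the adaptive estimation of a quadratic functional from dependent observations. \.Istatistik 6, 10--26.

Davis, B. (1970). On the integrability of the martingale square function. Israel J. Math. 8, 187--190.

Dehling, H., Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. 10, 689--701.

Dehling, H., Wendler, M. (2010). Central limit theorem and the bootstrap for $U$-statistics of strongly mixing data. J. Multivariate Anal. 101, 126--137.

Fan, Y., Ullah, A. (1999). On goodness-of-fit tests for weakly dependent processes using kernel method. J. Nonparametr. Stat. 11, 337--360.

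Gin\'e, E., Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. Bernoulli 14, 47--61.

Giraudo, D. (2026). Functional central limit theorems for $U$-statistics of $\beta$-mixing data. arXiv:2605.30999.

Hosseinioun, N., Doosti, H., Niroumand, H.A. (2009). Wavelet-based estimators of the integrated squared density derivatives for mixing sequences. Pakistan J. Statist. 25, 341--350.

Hsu, D., Kakade, S.M., Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. Electron. Commun. Probab. 17, no. 14.

Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables. Theory Probab. Appl. 20, 135--141.

K\"allberg, D., Seleznjev, O. (2013). Estimation of quadratic density functionals under $m$-dependence. arXiv:1309.5003.

Laurent, B. (2005). Adaptive estimation of a quadratic functional of a density by model selection. ESAIM Probab. Stat. 9, 1--18.

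Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 1302--1338.

Nakul, M., Muthukumar, V., Pananjady, A. (2026). Next-token functional estimation. arXiv:2609.19529.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679--1706.

Schramm, O., Steif, J.E. (2010). Quantitative noise sensitivity and exceptional times for percolation. Ann. of Math. 171, 619--672.

Tropp, J.A. (2011). Freedman's inequality for matrix martingales. Electron. Commun. Probab. 16, 262--270.

Waudby-Smith, I., Ramdas, A. (2024). Estimating means of bounded random variables by betting. J. R. Stat. Soc. Ser. B 86, 1--27.

\end{document}
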